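# Disentanglement from Quantiles and Right Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2024) showed that a generator disentangles the pushforward of a factorised prior exactly when the singular value decomposition (SVD) of its Jacobian meets two conditions, C1–C2. We give a simpler proof, which uses no SVD, no integral curves and no second derivatives. The definition splits into two parts, each equivalent to one condition. Parallel latent lines carry the same 1-D density exactly under C2, because increasing maps preserve quantiles. These densities multiply to the manifold density exactly under C1, because the volume of a parallelepiped is the product of its edge lengths only when it is rectangular. The proof covers generators that are only differentiable almost everywhere, repeated singular values and arbitrary factorised prior densities. It also yields a short proof of identifiability, up to permutation and sign.

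## 1 Introduction

Disentanglement is the property that each latent co-ordinate of a generative model steers one attribute of the output and no other. It is seen in trained variational autoencoders (VAEs; Higgins et al., 2017), where it has been linked to orthogonality of the columns of the decoder's Jacobian (Rolínek et al., 2019).

Allen (2024) made the notion precise as a factorisation of the generated density into independent 1-D densities, one per latent axis. His main theorem, "Disentanglement ⇔ C1–C2", characterises this factorisation by the singular vectors and singular values of the Jacobian. Its proof chooses a continuous SVD on a set where the singular values are distinct, and integrates the singular vector fields to obtain *paths* and *seams*. One lemma maps paths to seams and a second factorises the density over seams. The two implications are then argued separately, with necessity requiring derivatives of the singular values.

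We work directly with the latent co-ordinate lines and the speed at which the generator moves along them. This gives:

- a two-step proof of the theorem, with one step per condition and no intermediate lemmas (Theorem 1, proved in Appendix A);
- the same result when the definition is read point by point (Corollary 2); and
- a short proof of identifiability in the resulting co-ordinates (Theorem 3).

The step for C1 is the equality case of Hadamard's inequality, as in earlier work (§6). The simplification comes from obtaining C2 by quantiles and from treating each condition on its own, after which the singular vector constructions are not needed.

## 2 Background

**Notation:** The latent space $\mathcal Z=I_1\times\dots\times I_d$ is a product of open intervals, with prior density $p(z)=\prod_i p_i(z_i)$. Allen's setting is $\mathcal Z=\mathbb R^d$. Taking a smaller box, with the prior conditioned on it, gives local statements. We write *a.e.* for Lebesgue measure and *a.s.* for $z\sim p$. The two coincide when $p>0$ a.e., as for a Gaussian prior.

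The generator $g:\mathcal Z\to\mathbb R^m$ is continuous, injective and differentiable a.e. (**c.i.d.a.e.**), with Jacobian $J_z$. An **$i$-line** is obtained by varying $z_i$ with the other co-ordinates $z_{-i}$ fixed. The **speed** along it is
$$\ell_i(z)=\|\partial_i g(z)\|.$$
The definition of disentanglement refers to a density on the image of $g$ and to a co-ordinate on the image of each line. So it presupposes that $J_z$ has full column rank a.e., and that $\ell_i$ is locally integrable on almost every $i$-line. We keep these conventions throughout.

**Manifold density:** Let $\operatorname{vol}(J)=\det(J^\top J)^{1/2}$. The change-of-variables formula for injective, a.e. differentiable maps (Federer, 1969, 3.1.8 and 3.2.5) states that $g_\#p$ has density
$$p_\mu(g(z))=\frac{p(z)}{\operatorname{vol}(J_z)}\tag{1}$$
with respect to $d$-dimensional Hausdorff measure.

**Line co-ordinates:** A *line co-ordinate* is a measurable function $u_i:\mathcal Z\to\mathbb R$ that is an indefinite integral of $\ell_i$ on almost every $i$-line. This is the length co-ordinate Allen uses on seams, with the origin on each line left free. It is strictly increasing along the line. By 1-D substitution it pushes $p_i$ forward to a density $f_i$ satisfying
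$$f_i(u_i(z))=\frac{p_i(z_i)}{\ell_i(z)}\tag{2}$$
a.e. on that line. In general this density differs from line to line.

**Quantiles:** For a continuous distribution function $F$, put $F^{-1}(\alpha)=\inf\{s:F(s)\ge\alpha\}$. If $U$ has distribution function $F$, then $F^{-1}(F(U))=U$ a.s. Indeed, equality can fail only on the countably many intervals where $F$ is constant, and these have probability zero.

## 3 Disentanglement

**Definition D1 (Disentanglement; Allen, 2024).** The density $p_\mu$ is *disentangled* if there are functions $u_1,\dots,u_d$ and 1-D probability densities $f_1,\dots,f_d$ such that, almost surely,
$$p_\mu(g(z))=\prod_{i=1}^d f_i(u_i(z)),\tag{3}$$
where:

- (a) along the $i$-line through $z$, the map $u_i$ pushes $p_i$ forward to $f_i$;
- (b) each $u_i$ is a line co-ordinate; and
- (c) $u_1(z),\dots,u_d(z)$ are mutually independent under $z\sim p$.

Two examples show the two ways in which D1 can fail. For a linear generator with columns $w_i$, the co-ordinates $u_i=\|w_i\|z_i$ always meet (a)–(c), but (3) holds only if the columns are orthogonal. For polar co-ordinates, $g(r,\alpha)=(r\cos\alpha,r\sin\alpha)$, the columns are orthogonal, but (a) fails. The angular density is stretched by the factor $r$, so no single $f_2$ serves every circle.

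**Pointwise form:** Allen also speaks of disentanglement at a point, and measures seam co-ordinates from that point. On this reading the factors may depend on the lines through the point. For $a\in\mathcal Z$ put
$$u_i^a(z)=\int_{a_i}^{z_i}\ell_i(t,z_{-i})\,dt .$$
We say that $p_\mu$ is *disentangled at $a$* if $p_\mu(g(a))=\prod_i p_i(a_i)/\ell_i(a)$ and the variables $u_1^a(z),\dots,u_d^a(z)$ are mutually independent under $z\sim p$. We prove the theorem for both readings.

## 4 Disentanglement ⇔ Orthogonal Lines with Separate Speeds

Each failure above is ruled out by one condition.

**Condition C1.** The columns of $J_z$ are orthogonal.

**Condition C2.** Each speed depends only on its own co-ordinate: $\ell_i(z)=\lambda_i(z_i)$ for some function $\lambda_i$.

These are Allen's conditions written without the SVD. His C1 asks that $J_z=USV^\top$ with $V=I$ up to relabelling and signs, which says that $J_z^\top J_z$ is diagonal. The singular value $s_i$ attached to axis $i$ is then $\ell_i$.

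His C2 is written as $\partial s_i/\partial z_j=0$ for $j\ne i$, and his proof uses it in the integrated form above. The two forms agree when $\ell_i$ is locally Lipschitz, for instance when $g$ is $C^2$. If $g$ has kinks, the integrated form is needed for the theorem to be true (Appendix D).

**Theorem 1 (Disentanglement ⇔ C1–C2).** *Let $g$ be c.i.d.a.e. and let $p=\prod_i p_i$. If C1–C2 hold a.e., then $p_\mu$ is disentangled. If $p_\mu$ is disentangled, then C1–C2 hold a.s. In particular, when $p>0$ a.e., $p_\mu$ is disentangled if and only if C1–C2 hold a.e.*

*Proof.* See Appendix A. (Quantiles match (a)–(c) with C2; base times height matches (3) with C1.)

For a prior with zeros, necessity can only be asked for almost surely. A prior that is uniform on a cube, for example, places no constraint on $g$ outside the cube.

**Corollary 2 (Pointwise form).** *Theorem 1 remains true with "disentangled" replaced by "disentangled at almost every point".*

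*Proof.* See Appendix B. (Independence at almost every base point forces (a).)

**Remark (role of independence).** The proof of necessity in Theorem 1 never uses (c), so (c) is redundant in D1. Allen's proof instead infers from independence that the $i$-th factor does not vary with $z_j$. That inference needs more than the independence of one system of line co-ordinates, as Appendix D shows. The quantile argument supplies it.

## 5 Identifiability

Under C1–C2, the proof of Theorem 1 gives co-ordinates $u_i$ that depend on $z_i$ alone. Write $\phi(z)=(u_1,\dots,u_d)$ and $\psi=g\circ\phi^{-1}$. Since $u_i$ has derivative $\ell_i$, we have, a.e.,
$$D\psi^\top D\psi=I,\qquad p_\mu(\psi(u))=\prod_i f_i(u_i).\tag{4}$$
The metric is therefore Euclidean in the co-ordinates $u$. In particular, the intrinsic Hessian of $\log p_\mu$ is its ordinary Hessian in $u$.

Allen's identifiability argument takes place on a regular part of an embedded manifold, and we make that hypothesis explicit. A **chart** is a restriction of $g$ to a connected open set that is locally Lipschitz with a locally Lipschitz inverse. Any $C^1$ embedding qualifies. Unlike Theorem 1, the next result makes no claim about rougher maps.

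**Theorem 3 (Identifiability).** *Let $(g,p)$ and $(\tilde g,\tilde p)$ satisfy C1–C2 a.e. Suppose that $g$ and $\tilde g$ restrict to charts of the same set $\mathcal N\subseteq\mathbb R^m$, on which their manifold densities agree. Suppose that $\log p_\mu$ is twice differentiable in $u$ near some point of $\mathcal N$, and that its Hessian at that point has distinct eigenvalues. Then:*

1. *After relabelling, $u_i=\pm\tilde u_i+b_i$ on $\mathcal N$ for constants $b_i$. So the models have the same seams there.*
2. *If the charts are all of $g$ and $\tilde g$, then $\tilde f_i(t)=f_i(\pm t+b_i)$ a.e., and $g^{-1}\circ\tilde g$ acts co-ordinate by co-ordinate after that relabelling. If also both priors are standard Gaussian, then $g^{-1}\circ\tilde g$ is a signed permutation.*

*Proof.* See Appendix C. (The two systems of co-ordinates differ by a rigid motion, and one Hessian fixes its rotation.)

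Thus distinct eigenvalues are needed at only one point, where Allen assumes them almost everywhere.

## 6 Related Work

Definition D1, conditions C1–C2, the equivalence between them and the Hessian criterion for identifiability are due to Allen (2024). His is the only earlier proof of the full equivalence that we know of. We do not revisit his analysis of how VAE training encourages C1–C2.

Gresele et al. (2021) measure non-orthogonality of a Jacobian by the gap in Hadamard's inequality. Cunningham et al. (2022) show that a flow's density is the product of its densities along co-ordinate contours exactly when those contours are orthogonal; see also Galperin and Köthe (2024). Our second step is this observation, which Allen also uses for the necessity of C1. It cannot be avoided, since for linear $g$ Theorem 1 is precisely the equality case of Hadamard's inequality. Our first step applies the classical uniqueness of monotone rearrangement on the line (e.g. Santambrogio, 2015, Ch. 2).

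Nakagawa et al. (2020) describe VAEs as rescaled isometric embeddings, in the spirit of (4). The reduction of locally isometric models to a linear problem, used in Theorem 3, is the idea of Horan et al. (2021), developed further by Buchholz and Schölkopf (2025). Separating sources with the Hessian of the log density goes back at least to Lin (1997), and Cunningham (2026) gives a Riemannian version. Simon et al. (2026) study identifiability of analytic generators with orthogonal Jacobians, under a further assumption on their frames. The Gaussian-preserving twist in Appendix D is the construction of Hyvärinen and Pajunen (1999).

## 7 Conclusion

Disentanglement in the sense of D1 makes two separate demands. Parallel latent lines must carry the same density, which by quantiles is C2. Those densities must multiply to the manifold density, which by base times height is C1. Together the conditions make the generator an isometric parameterisation after each latent axis is rescaled, and identifiability then reduces to fixing one rotation.

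## Appendix A: Proof of Disentanglement ⇔ C1–C2

**Theorem 1 (restated).** *C1–C2 a.e. imply that $p_\mu$ is disentangled, which implies C1–C2 a.s.*

*Proof.* **(Quantiles: (a)–(c) and C2.)** Suppose that (a) and (b) hold, and let $P_i,F_i$ be the distribution functions of $p_i,f_i$. Along an $i$-line, $u_i$ is strictly increasing and pushes $p_i$ to $f_i$, so $F_i(u_i(z))=P_i(z_i)$. Hence, almost surely,
$$u_i(z)=F_i^{-1}\big(P_i(z_i)\big).$$
Thus $u_i$ depends only on $z_i$. By (2), so does $\ell_i=p_i(z_i)/f_i(u_i)$, which is C2.

Conversely, given C2 a.e., fix $a\in\mathcal Z$ and take $u_i=\int_{a_i}^{z_i}\lambda_i(t)\,dt$. This is a line co-ordinate, giving (b). It is the same map on every $i$-line, giving (a). The $u_i$ are independent because the $z_i$ are, giving (c).

**(Right angles: (3) and C1.)** Suppose that (a) and (b) hold. Let $\theta_i$ be the angle between column $i$ of $J_z$ and the span of the earlier columns, with $\theta_1=\pi/2$. Volume is base times height, so $\operatorname{vol}(J_z)=\prod_i\ell_i\sin\theta_i$. By (2) and (1), almost surely,
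$$\prod_i f_i(u_i(z))=\frac{p(z)}{\prod_i\ell_i(z)}=p_\mu(g(z))\prod_i\sin\theta_i .$$
Since $p_\mu(g(z))>0$ a.s., (3) holds if and only if every $\theta_i$ is a right angle, which is C1. ∎

## Appendix B: Proof of the Pointwise Form

**Corollary 2 (restated).** *C1–C2 a.e. imply that $p_\mu$ is disentangled at almost every point, which implies C1–C2 a.s.*

*Proof.* Under C1–C2, the product formula follows from (1) and $\operatorname{vol}(J_z)=\prod_i\ell_i$. Each $u_i^a$ is a.e. a function of $z_i$, so these variables are independent.

Conversely, fix $i$. The function $u_i^a$ depends on $a$ only through $a_i$. By Fubini, choose $a_i$ so that independence holds for almost every $a_{-i}$, and put $u_i=u_i^a$. Almost surely, $u_j^a\le0$ if and only if $z_j\le a_j$. So $u_i$ is independent of the event
$$\{z_j\le a_j\text{ for all }j\ne i\}$$
for a dense set of $a_{-i}$. These events determine joint laws, so $u_i$ is independent of $z_{-i}$.

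The conditional law of $u_i$ given $z_{-i}$ is the pushforward of $p_i$ along the $i$-line. It is therefore a.s. the same on all lines, which is (a). By (2), the product formula is (3). The necessity part of Appendix A uses only (a), (b) and (3), so it gives C1–C2 a.s. ∎

## Appendix C: Proof of Identifiability

*Proof of Theorem 3.* **(Rigid motion.)** On a chart the speeds are locally bounded above and away from zero, a.e. So $\phi$ and $\psi$ are locally bi-Lipschitz there, and (4) follows from the chain rule. The same holds for the second model.

The change of co-ordinates $T=\psi^{-1}\circ\tilde\psi$ on $\mathcal N$ is thus a locally bi-Lipschitz map between connected open subsets of $\mathbb R^d$. Such maps are differentiable a.e. and preserve null sets. Differentiating $\tilde\psi=\psi\circ T$ and using (4) gives $DT^\top DT=I$ a.e.

Hence $T$ and $T^{-1}$ are both 1-Lipschitz on balls in their domains, and $T$ preserves distances locally. A distance-preserving map of a Euclidean ball is affine. By connectedness, $T(v)=Qv+b$ for a single orthogonal matrix $Q$ and vector $b$.

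**(Rotation.)** Let $L=\log p_\mu\circ\psi$, and let $H$ be its Hessian at the given point. By (4), both $L$ and $L\circ T$ are locally sums of functions of one variable, a.e. Their mixed second differences vanish a.e., and so everywhere nearby by continuity. Thus $H$ and $Q^\top HQ$ are both diagonal.

The columns of $Q$ are therefore unit eigenvectors of a diagonal matrix with distinct entries. So $Q$ is a signed permutation, which proves part 1.

**(Factors.)** In the global case, $u_i$ and $\pm\tilde u_i+b_i$ are the same random variable under $p_\mu$, so $\tilde f_i(t)=f_i(\pm t+b_i)$ a.e. Since $u_i$ and $\tilde u_i$ are strictly increasing in $z_i$ and $\tilde z_i$ respectively, $z_i$ is a strictly increasing function of $\pm\tilde z_i$. If both are standard Gaussian, with distribution function $\Phi$, then matching quantiles gives $\Phi(z_i)=\Phi(\pm\tilde z_i)$. Hence $z_i=\pm\tilde z_i$. ∎

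## Appendix D: Two Readings Under Which the Theorem Fails

These examples are not used in the proofs. They show that the conventions in §3 and §4 cannot be loosened in the two obvious ways. In both, $p$ is the standard Gaussian on $\mathbb R^2$.

**Independence at a single base point does not give C2:** Let $\eta$ be a smooth non-zero function with compact support in $(0,1)$. Let $w(z)$ be $z$ rotated through the angle $\varepsilon\eta(\|z\|^2)$. Choose $\varepsilon>0$ so small that $w$ is not the identity and $3/4<\partial_iw_i<5/4$ for $i=1,2$. Each circle about the origin is rotated rigidly, so $w(z)$ is again standard Gaussian.

Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space (Nash, 1956). So there is a smooth embedding $g$ with orthogonal Jacobian columns and speeds $\ell_1=2\,\partial_1w_1$ and $\ell_2=\partial_2w_2$. Its singular values are distinct, and the product formula holds everywhere.

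At $a=(-1,-1)$ we have $u_1^a=2(w_1+1)$ and $u_2^a=w_2+1$, which are independent. Thus $p_\mu$ is disentangled at $a$. Yet C2 fails. Otherwise each $\partial_iw_i$ would equal $1$ everywhere, as it does on lines that miss the unit disc, and $w$ would be the identity.

**Derivatives that vanish off a kink do not give C2:** Let $\rho$ be reflection in the line $x_2=2x_1$, and set
$$g(z)=\begin{cases}(z_1,\,2z_2)&z_1\ge z_2,\\ \rho(z_2,\,2z_1)&z_1\le z_2.\end{cases}$$
The two pieces agree on the diagonal and map onto opposite half-planes, so $g$ is a piecewise linear homeomorphism. Off the diagonal its Jacobian columns are orthogonal and every $\partial\ell_i/\partial z_j$ vanishes. But $\ell_1$ equals $1$ on one side of the diagonal and $2$ on the other, so it is not a function of $z_1$. By Theorem 1, $p_\mu$ is not disentangled.
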